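\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fH}{\mathfrak{H}}

\begin{document}

\title{\LARGE\bf An Entropy Formula for the Optimal Guaranteed Cost of Uncertain Quantum Systems under Unrestricted Hamiltonian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the smallest time-averaged cost that can be guaranteed for an uncertain open quantum system by adding a controller Hamiltonian. The plant may be nonlinear. Its coupling operators are unknown polynomials from a compact set, and are assumed to decrease the entropy of some common state at a uniform rate. Its Hamiltonian is unknown, obeys a polynomial bound and may vary arbitrarily fast. The controller may contain extra oscillators but no dissipation, and control effort is not penalized. We show that no stabilizing controller can improve on the least cost of a plant state whose entropy is not increased by the coupling. Conversely, every continuous function of the unknown coupling that lies strictly above this bound is guaranteed by a single time-independent controller. For linear plants with more loss than gain and a quadratic cost, the bound is a finite-dimensional convex program. An example shows that it can be smaller, by an arbitrarily large factor, than the cost of every stable linear time-invariant design of the same kind.
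\end{abstract}

\section{INTRODUCTION}

Coherent control of open quantum systems has mainly been developed for linear plants and linear controllers; e.g., see \cite{JNP}, \cite{NJP}. For plants given by parameters $(S,L,H)$ with an uncertain Hamiltonian, robust stability conditions were obtained in \cite{PUJ}. Xiang, Petersen and Dong \cite{XPD} then proposed to guarantee a level of performance by adding a controller Hamiltonian $H_3$, which makes the closed loop physically realizable by construction. Their method was extended to Popov type bounds in \cite{XPD2} and to directly coupled dynamic controllers in \cite{XPD3}. These papers give sufficient conditions for a quadratic $H_3$ to achieve a cost bound. They leave open what the best guaranteed cost is, and how much of it is due to the uncertainty.

Related limits have been studied for plants that are known exactly. The papers \cite{SGB}, \cite{RG}, \cite{MEDS} describe the states that can be sustained by a Hamiltonian acting on the plant alone, for finite-level systems and for Gaussian states. The resulting conditions involve the whole spectrum of the state. Closest to our formula is the work of Horowitz and Jacobs \cite{HJ}, who identified the least power needed to hold a state against known noise, given a heat bath, with the rate of loss of free energy. It is also known that entropy governs approximate unitary state transitions assisted by a catalyst \cite{Wil}. These results suggest that entropy is the relevant constraint. They do not provide an autonomous controller for an unknown plant.

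In this paper, we solve the guaranteed cost problem when $H_3$ is unrestricted, may act on finitely many extra oscillators, and is not penalized in the cost. Let $W$ be the cost operator and let $\Sigma_L(\rho)$ be the rate at which the coupling $L$ changes the von Neumann entropy of a plant state $\rho$. The answer is expressed through
\[
\cJ_*(L)=\inf\{\Tr\rho W:\ \Sigma_L(\rho)\le0\}.
\]
We assume that $L$ lies in a compact set of polynomial couplings which uniformly decrease the entropy of some common state. Then no stabilizing controller, even one that is time-varying and knows the plant, has a cost below $\cJ_*(L)$. Our main result is the converse: one time-independent Hamiltonian meets any continuous bound above $\cJ_*$, simultaneously for all these $L$ and for all measurable time-varying plant Hamiltonians within a given polynomial bound. Thus the optimal guaranteed cost is $\sup_L\cJ_*(L)$, whatever the size of the Hamiltonian uncertainty.

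The construction splits the closed loop Hilbert space into finite-dimensional cells. In a typical cell the plant looks like a chosen state $\sigma$, and the coupling moves the logarithm of the cell dimension with drift $\Sigma_L(\sigma)$. The cells form several branches, and the motion selects a low-cost branch that the unknown $L$ can sustain. This is an autonomous counterpart of switching adaptive control \cite{FB}. Inside the cells, $H_3$ has random eigenvectors and distinct transition frequencies, as in von Neumann's ergodic theorem \cite{GLM}. A bounded perturbation has too little power to drive so many weak transitions. Hence, in contrast to periodic dynamical decoupling \cite{VKL}, the controller need not be faster than the perturbation.

Section \ref{sec:sys} introduces the plants and their entropy rate. Section \ref{sec:pert} specifies the perturbations and the controllers. The lower bound and its evaluation for linear plants are given in Section \ref{sec:perf}, and the controller is constructed in Section \ref{sec:design}. Section \ref{sec:ex} contains examples and Section \ref{sec:conc} concludes.

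\section{QUANTUM SYSTEMS}\label{sec:sys}

The plant Hilbert space $\fH$ describes a $d_0$-level system together with $n\ge0$ oscillators, whose vector of annihilation operators is $a$. As in \cite{XPD}, $^*$ denotes the adjoint of an operator, $^\#$ the entrywise adjoint and $^\dag$ the adjoint transpose. A number state is a product of Fock vectors and a standard basis vector of $\mathbb{C}^{d_0}$. We fix an integer $d\ge\max(n,1)$ and set
\begin{equation}
\Lambda=(1+a^\dag a)^d .
\end{equation}
The spectral subspace $\{\Lambda\le x\}$ is denoted by $\fH_x$, and $\dim\fH_x\le d_0x$. The set of plant states with $\Tr\rho\Lambda^2<\infty$ is denoted by $\mathfrak{S}$. The letters $C,c$ stand for positive constants, and $\asymp$ for equality up to such factors.

The components $L_1,\dots,L_m$ of the coupling vector $L$ are polynomials of degree at most $d$ in $a,a^\#$ with $d_0\times d_0$ matrix coefficients. Consequently $L_l\Lambda^{-1/2}$, $L_l^*\Lambda^{-1/2}$, $\Lambda^{1/2}L_l\Lambda^{-1}$ and $L^\dag L\Lambda^{-1}$ are bounded. The fields are in the vacuum, so $S$ plays no role, and the generator is
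\begin{equation}
\cG_t(X)=\ii[H(t),X]+\cL(X),\qquad
\cL(X)=\sum_l\big(L_l^*XL_l-\tfrac12L_l^*L_lX-\tfrac12XL_l^*L_l\big).
\end{equation}
The corresponding maps on states are written $\cG_{t*}$ and $\cL_*$. Plant operators are extended by the identity to any other system.

Let $\rho=\sum_ip_i|e_i\rangle\langle e_i|\ge0$ act on the plant, or on the plant and a controller, where $\{e_i\}$ is an orthonormal basis and $\Tr\rho\Lambda^2<\infty$. Put $r_{ij}=\sum_l|\langle e_i,L_le_j\rangle|^2$. If $p_j=0<p_i$, the matrix element means $\langle L_l^*e_i,e_j\rangle$, and pairs with $p_i=p_j=0$ are omitted. The entropy rate and its regularization with $\delta>0$ are
\begin{align}
\Sigma_L(\rho)&=\sum_{i,j}r_{ij}\,p_j\log\frac{p_j}{p_i}\ \in(-\infty,\infty],\label{eq:rate}\\
\Sigma^\delta_L(\rho)&=\sum_{i,j}r_{ij}\,p_j\log\frac{p_j+\delta}{p_i+\delta}=-\Tr\big[\cL_*(\rho)\log(\rho+\delta)\big].\label{eq:regrate}
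\end{align}
Every term is at least $-r_{ij}p_i$, and $\sum r_{ij}p_i\le C\Tr\rho\Lambda$. Each term of (\ref{eq:regrate}) is monotone in $\delta$ and has a fixed sign. Hence $\Sigma_L^\delta(\rho)\to\Sigma_L(\rho)$ as $\delta\to0$.

The convexity in the next lemma is classical \cite{Spohn}. To cover unbounded $L$, we derive it from a variational formula of the type in \cite{Kos}.

\begin{lemma}\label{lem:var}
We have
\begin{equation}\label{eq:var}
\Sigma_L(\rho)=\sum_l\Big(\int_0^1(1-s)\Psi_{l,s}(\rho)\,ds-\Tr\rho[L_l,L_l^*]\Big),
\end{equation}
where, with the supremum taken over bounded $X$,
\begin{equation}\label{eq:psi}
\Psi_{l,s}(\rho)=\sup_X\Big\{2\operatorname{Re}\Tr X^*[L_l,\rho]-\Tr\rho\big((1-s)XX^*+sX^*X\big)\Big\}.
\end{equation}
Therefore $\Sigma_L$ is positively homogeneous and convex, satisfies Jensen's inequality for time averages, and does not increase when the controller is traced out.
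\end{lemma}

\emph{Proof:}
In the basis $\{e_i\}$, the expression in braces is
\[
\sum_{i,j}\Big(2(p_j-p_i)\operatorname{Re}\overline{X_{ij}}(L_l)_{ij}-((1-s)p_i+sp_j)|X_{ij}|^2\Big).
\]
Any finite set of terms can be maximized separately. Thus $\Psi_{l,s}=\sum|(L_l)_{ij}|^2(p_j-p_i)^2/((1-s)p_i+sp_j)$. Now (\ref{eq:var}) follows from Taylor's formula
\[
p_j\log\frac{p_j}{p_i}+p_i-p_j=\int_0^1\frac{(1-s)(p_j-p_i)^2}{(1-s)p_i+sp_j}\,ds .
\]
The remaining claims hold because (\ref{eq:psi}) is a supremum of linear functions of $\rho$, and the partial trace restricts this supremum to plant operators $X$.
\hfill$\Box$

\section{PERTURBATIONS AND CONTROLLERS}\label{sec:pert}

\subsection{Perturbations of the Hamiltonian and the Coupling}

We absorb the nominal Hamiltonian into the perturbation. For a given $\Gamma\ge0$, let $\mathcal{W}$ be the set of weakly measurable families $H(t)$, $t\ge0$, of plant operators which are symmetric on the domain of $\Lambda$ and satisfy
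\begin{equation}\label{eq:W}
\|H(t)\Lambda^{-1}\|\le\Gamma .
\end{equation}
For suitable $d$ and $\Gamma$, this includes the norm bounded quadratic perturbations of \cite{XPD}, as well as Kerr terms and cosine potentials, with arbitrary time dependence.

The vector $L$ is constant in time and belongs to a given nonempty compact set $\cU$, with the topology of the coefficients. The set need not be convex. Uniformly over $\cU$ and $\mathcal{W}$, the trace norms satisfy
\begin{equation}\label{eq:tn}
\|\cL_*(\omega)\|_1+\|\cG_{t*}(\omega)\|_1\le C\|\Lambda\omega\Lambda\|_1 .
\end{equation}

\begin{assumption}\label{as}
There is a state $\hat\rho\in\mathfrak{S}$ with $\sup_{L\in\cU}\Sigma_L(\hat\rho)<0$.
\end{assumption}

\subsection{Coherent Controllers}

A controller consists of finitely many extra oscillators, with Hilbert space $\mathfrak{K}$ and total number operator $N_c$, and a Hamiltonian $H_3(t)$ on $\fH\otimes\mathfrak{K}$. It has no field coupling of its own and is not uncertain. We require only that $H_3(t)$ generate a strongly continuous unitary propagator $U(t)$ with $U(0)=I$.

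A \emph{trajectory} is a family of states $\rho_t$ on $\fH\otimes\mathfrak{K}$ such that $\Tr\rho_t\Lambda^2$ is locally integrable and the master equation holds in the form
\begin{equation}\label{eq:master}
U(T)^*\rho_TU(T)=\rho_0+\int_0^TU(t)^*\cG_{t*}(\rho_t)U(t)\,dt .
\end{equation}
The integral converges by (\ref{eq:tn}). A trajectory is \emph{stable} if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\Tr\rho_t(a^\dag a+N_c)\,dt<\infty .
\]

\section{PERFORMANCE ANALYSIS}\label{sec:perf}

Let $W$ be a self-adjoint plant operator with $0\le W\le C\Lambda$. The cost of a trajectory and the entropy bound are
\begin{equation}\label{eq:J}
\cJ=\limsup_{T\to\infty}\frac1T\int_0^T\Tr\rho_tW\,dt,\qquad
\cJ_*(L)=\inf\{\Tr\rho W:\ \rho\in\mathfrak{S},\ \Sigma_L(\rho)\le0\}.
\end{equation}

\subsection{General Plants}

\begin{theorem}\label{th:lower}
Suppose Assumption \ref{as} holds, $L\in\cU$ and $H\in\mathcal{W}$. Then every stable trajectory of every controller satisfies $\cJ\ge\cJ_*(L)$.
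\end{theorem}

The proof rests on an entropy balance.

\begin{lemma}\label{lem:balance}
Let $\mathsf{S}(\rho)=-\Tr\rho\log\rho$. Every trajectory satisfies $\int_0^T\Sigma_L(\rho_t)\,dt\le\mathsf{S}(\rho_T)+1$.
\end{lemma}

\emph{Proof:}
By (\ref{eq:master}), $U(t)^*\rho_tU(t)$ is absolutely continuous in trace norm. Hence
\[
\Tr\varphi(\rho_T)-\Tr\varphi(\rho_0)=\int_0^T\Tr\big[\varphi'(\rho_t)\cG_{t*}(\rho_t)\big]dt
\]
for polynomials $\varphi$ with $\varphi(0)=0$. By uniform approximation of $\varphi'$ on $[0,1]$, the identity extends to $\varphi(p)=-\int_0^p\log(q+\delta)\,dq$. The commutator $[H(t),\rho_t]$ has zero diagonal in an eigenbasis of $\rho_t$, so the integrand is $\Sigma_L^\delta(\rho_t)$. Since $-\delta p\le\varphi(p)\le p-p\log p$, the left side is at most $\mathsf{S}(\rho_T)+1+\delta$. Finally $\Sigma^\delta_L(\rho_t)\ge-C\Tr\rho_t\Lambda$, and Fatou's lemma applies as $\delta\to0$.
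\hfill$\Box$

\emph{Proof of Theorem \ref{th:lower}:}
Let $N=a^\dag a+N_c$. Stability gives times $T_k\to\infty$ at which $\Tr\rho_{T_k}N$ is bounded. The entropy is bounded at these times, because $\mathsf{S}(\rho)\le\Tr\rho N+\log\Tr e^{-N}$. Let $\bar\rho_k\in\mathfrak{S}$ be the average of the reduced plant state over $[0,T_k]$. Lemmas \ref{lem:var} and \ref{lem:balance} give $\Sigma_L(\bar\rho_k)\le C/T_k$. By convexity, $(1-\epsilon_k)\bar\rho_k+\epsilon_k\hat\rho$ is feasible in (\ref{eq:J}) for some $\epsilon_k\to0$. Therefore $\cJ_*(L)\le\Tr\bar\rho_kW+\epsilon_k\Tr\hat\rho W$, and we let $k\to\infty$.
\hfill$\Box$

\subsection{Linear Plants}

Let $d_0=1$, $n\ge1$, $J=\diag(I,-I)$ and
\begin{equation}\label{eq:lin}
\breve a=\begin{bmatrix}a\\a^\#\end{bmatrix},\qquad L=\tilde N\breve a,\quad\tilde N=[N_1\ \ N_2],\qquad W=\breve a^\dag R\breve a,\quad R\ge0 .
\end{equation}
The excess of loss over gain is $\kappa_L=\Tr(N_1^\dag N_1-N_2^\dag N_2)$. The second moment matrix $Q=\langle\breve a\breve a^\dag\rangle$ of a state has the form
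\begin{equation}\label{eq:Q}
Q=\begin{bmatrix}I+Q_1&Q_2\\Q_2^\#&Q_1^\#\end{bmatrix}\ge0,\qquad Q_1=Q_1^\dag,\quad Q_2=Q_2^T,
\end{equation}
and every such matrix belongs to a centred Gaussian state. Both $Q$ and $Q-J$ are non-negative and they have no common null vector. Thus $Q-sJ>0$ for $0<s<1$, and we can define
\[
I_L(Q)=\int_0^1(1-s)\Tr\big[\tilde NJ(Q-sJ)^{-1}J\tilde N^\dag\big]ds .
\]
This function is convex and non-increasing in $Q$.

\begin{theorem}\label{th:lin}
Consider plants of the form (\ref{eq:lin}) with $\kappa_L>0$ for all $L\in\cU$. Then Assumption \ref{as} holds, $\cJ_*$ is continuous on $\cU$, and
\begin{equation}\label{eq:prog}
\cJ_*(L)=\inf\{\Tr R(Q-J):\ Q\text{ of the form (\ref{eq:Q})},\ I_L(Q)\le\kappa_L\}.
\end{equation}
\end{theorem}

\emph{Proof:}
We first verify an instance of Gaussian extremality; cf.\ \cite{WGC}. Let $\rho\in\mathfrak{S}$ have second moments $Q$. The termwise bound in the proof of Lemma \ref{lem:var} also applies to $X=\xi^\dag\breve a$, since all sums converge absolutely. If $L_l=\lambda^\dag\breve a$, it gives
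\[
\Psi_{l,s}(\rho)\ge\sup_\xi\{-2\operatorname{Re}\lambda^\dag J\xi-\xi^\dag(Q-sJ)\xi\}=\lambda^\dag J(Q-sJ)^{-1}J\lambda .
\]
Hence $\Sigma_L(\rho)\ge I_L(Q)-\kappa_L$. Both sides are invariant under a Bogoliubov change of modes. By Williamson's theorem, such a change turns a centred Gaussian state into a product of thermal states with occupations $n_j$. For this state, direct evaluation shows that both sides equal
\begin{equation}\label{eq:thermal}
\sum_j\big((N_2^\dag N_2)_{jj}(n_j+1)-(N_1^\dag N_1)_{jj}n_j\big)\log(1+1/n_j),
\end{equation}
understood as a limit if $n_j=0$. Since $\Tr\rho W=\Tr R(Q-J)$, this proves (\ref{eq:prog}).

For $\hat Q=\diag(I,0)+tI$ we have $I_L(\hat Q)\le C/t$, so Assumption \ref{as} holds with $t$ large. Next, let $Q$ be feasible for $L'$ and let $\delta=\|\tilde N-\tilde N'\|^{1/2}$ be small. Then $I_{L'}(Q+\delta I)\le\kappa_{L'}$ and $\|(Q+\delta I-sJ)^{-1}\|\le1/\delta$, so $I_L(Q+\delta I)-\kappa_L\le C\delta$. Mixing $Q+\delta I$ with a weight $O(\delta)$ of $\hat Q$ makes it feasible for $L$. Thus $\cJ_*(L)\le\cJ_*(L')+C\delta$, and continuity follows by symmetry.
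\hfill$\Box$

\section{COHERENT GUARANTEED COST CONTROLLER DESIGN}\label{sec:design}

We say that a controller \emph{guarantees} a function $\bar\cJ$ on $\cU$ if the following holds for every $L\in\cU$, every $H\in\mathcal{W}$ and every initial state with $\Tr\rho_0\Lambda(1+N_c)<\infty$: a trajectory exists, and every trajectory is stable and has $\cJ\le\bar\cJ(L)$. The main result of the paper is as follows.

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as} holds and let $\Gamma\ge0$ be arbitrary. Let $\bar\cJ$ be a continuous function on $\cU$ with $\bar\cJ(L)>\cJ_*(L)$ for all $L$. Then there is a controller with a time-independent Hamiltonian $H_3$ which guarantees $\bar\cJ$.
\end{theorem}

Together with Theorems \ref{th:lower} and \ref{th:lin}, this gives the exact value of the problem.

\begin{corollary}
Under Assumption \ref{as}, the infimum of the constants that can be guaranteed is $\sup_{L\in\cU}\cJ_*(L)$, for every $\Gamma$. If $\cU$ is finite, or if the plants are as in Theorem \ref{th:lin}, then for each $\epsilon>0$ one controller is within $\epsilon$ of optimal for every plant in the family.
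\end{corollary}

The proof of Theorem \ref{th:main} uses three lemmas. They provide target states, a Lyapunov inequality averaged over cells, and a Hamiltonian that performs this average.

\subsection{Target States}

We use states of the form
\begin{equation}\label{eq:target}
\sigma_k=\sum_ip_{ki}|e_{ki}\rangle\langle e_{ki}|,\qquad p_{ki}=b^{-g_{ki}}/Z_k,\qquad g_{ki}\in\{0,1,2,\dots\},
\end{equation}
and write $c_k=\Tr\sigma_kW$. For $u\in\mathbb{Z}$, let $\mu^L_k(u)$ be the sum of $r_{ij}p_{kj}$ over the pairs with $g_{ki}-g_{kj}=u$, where $r_{ij}$ is computed in the basis $\{e_{ki}\}_i$.

\begin{lemma}\label{lem:targets}
There are numbers $\varepsilon,\gamma>0$, $b>1$, $x_0\ge1$, an integer $\nu\ge20$, states $\sigma_0,\dots,\sigma_K$ of the form (\ref{eq:target}), and sets $\cU_1,\dots,\cU_K$ covering $\cU_0=\cU$, with the following properties.

(a) Each basis $\{e_{ki}\}_i$ consists of a basis of $\fH_{x_0}$ and the remaining number states. On the latter, $b^{g_{ki}}\asymp\Lambda^{20}$.

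(b) $c_1\le\dots\le c_K$, and $c_k+3\varepsilon\le\bar\cJ(L)$ for $k\ge1$ and $L\in\cU_k$.

(c) With $\theta=b^{1/\nu}$, we have $\sum_u\mu_k^L(u)(\theta^u-1)\le-\gamma$ for $k\ge0$ and $L\in\cU_k$.
\end{lemma}

\emph{Proof:}
Call a state \emph{regular} if it is proportional to $\omega+\zeta\Lambda^{-20}$, where $\zeta>0$ and $\omega\ge0$ is supported in some $\fH_x$. It has an eigenbasis of the kind in (a). Since $L_l$ changes $a^\dag a$ by at most $d$,
\begin{equation}\label{eq:band}
|\log(p_j/p_i)|\le C\ \text{ whenever }r_{ij}\ne0,\qquad\sum r_{ij}p_j\le C,
\end{equation}
uniformly on $\cU$. In particular, its entropy rate is a continuous quadratic function of $L$.

We claim that if $\rho\in\mathfrak{S}$, $\mathcal{V}\subset\cU$ and $\sup_{\mathcal{V}}\Sigma_L(\rho)<0$, then some regular state has the same property and an arbitrarily close cost. Let $P_x$ project onto $\fH_x$ and put
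\[
\rho'=\rho+\zeta\Lambda^{-20},\qquad\rho^{(x)}=P_x\rho P_x+\zeta\Lambda^{-20}.
\]
By Lemma \ref{lem:var}, $\sup_{\mathcal{V}}\Sigma_L(\rho')<0$ for small $\zeta$, which we fix. For an operator with positive eigenvalues,
\begin{equation}\label{eq:diff}
\Sigma_L-\Sigma_L^\delta=\sum r_{ij}p_j\big(\log(1+\delta/p_i)-\log(1+\delta/p_j)\big).
\end{equation}
The function $\log(1+\delta/p)=\int_0^\delta(p+q)^{-1}dq$ is operator decreasing in $p$. Therefore, uniformly in $x$,
\[
\Sigma_L(\rho^{(x)})-\Sigma^\delta_L(\rho^{(x)})\le\sum_l\Tr L_l\rho^{(x)}L_l^*\log(1+\delta\Lambda^{20}/\zeta)\le C\|\Lambda^{-1}\log(1+\delta\Lambda^{20}/\zeta)\| .
\]
A term of (\ref{eq:diff}) is negative only if $p_i>p_j$. Its modulus is then at most $r_{ij}\delta$, and also at most $r_{ij}p_j\log(p_i/p_j)\le r_{ij}p_i$. Hence
\[
\Sigma^\delta_L(\rho')-\Sigma_L(\rho')\le C\Tr[\min(\delta,\rho')\Lambda].
\]
Both bounds tend to zero with $\delta$. For fixed $\delta$, (\ref{eq:regrate}) and (\ref{eq:tn}) give $\Sigma^\delta_L(\rho^{(x)})\to\Sigma^\delta_L(\rho')$ uniformly in $L$ as $x\to\infty$. The costs converge as well. Normalizing $\rho^{(x)}$ for large $x$ proves the claim.

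The claim applied to $\hat\rho$ and $\cU$ gives $\sigma_0$. For each $L$, we mix a nearly optimal state in (\ref{eq:J}) with a small weight of $\hat\rho$ and apply the claim with $\mathcal{V}=\{L\}$. This gives a regular state with negative entropy rate and cost below $\bar\cJ(L)$. Both strict inequalities persist on a compact neighbourhood of $L$ in $\cU$. A finite subcover gives $\cU_k$ and $\sigma_k$ for $k\ge1$.

Next, round all eigenvalues down to integer powers of $b$ and renormalize. Each eigenvalue changes by a factor in $[1/b,b]$. By (\ref{eq:band}), the costs and entropy rates change by $O(b-1)$. For $b$ close to one we obtain (a) and, after relabelling, (b), and still $\max_{\cU_k}\Sigma_L(\sigma_k)<0$. The measures $\mu_k^L$ have uniformly bounded mass and support. So, uniformly in $L$ as $\nu\to\infty$,
\[
\nu\sum_u\mu_k^L(u)(b^{u/\nu}-1)\to\log b\sum_uu\,\mu_k^L(u)=\Sigma_L(\sigma_k).
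\]
This gives (c).
\hfill$\Box$

\subsection{Cells and Lyapunov Functions}

Every $L\in\cU$ has a component that is not a scalar, since otherwise $\Sigma_L=0$. Some finite combination of number states is then not an eigenvector of this component. By compactness, there is a finite set $\Phi$ of such unit vectors with
\begin{equation}\label{eq:leak}
\tau_L:=\frac1{|\Phi|}\sum_{\phi\in\Phi}\sum_l\big(\|L_l\phi\|^2-|\langle\phi,L_l\phi\rangle|^2\big)\ge\tau>0\qquad(L\in\cU).
\end{equation}
Enlarge $x_0$ so that $\fH_{x_0}$ contains all the vectors $\phi$, $L_l\phi$ and $L_l^*\phi$. Choose an integer $B\ge1$ such that all $\mu_k^L$, $L\in\cU$, are supported in $[-B,B]$, and $g_{ki}\le B$ whenever $e_{ki}\in\fH_{x_0}$.

The construction has two small parameters $w,\eta$ and two large integer parameters $M,D$, chosen in this order. Put $w_0=1$ and, for $k\ge1$,
\[
w_k=w,\qquad\eta_k=\eta^{3(K+1-k)} .
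\]
The controller space $\mathfrak{K}$ has an orthonormal basis containing $\lfloor Dw_kb^h/Z_k\rfloor$ vectors of \emph{type} $k$ and \emph{height} $h$, for each $0\le k\le K$ and $h\in\mathbb{Z}$. If $\xi$ is one of them, the product vector $e_{ki}\otimes\xi$ has type $k$ and \emph{level} $s=h+g_{ki}$. These products form an orthonormal basis of $\fH\otimes\mathfrak{K}$. The number with given $(k,i,s)$ is
\begin{equation}\label{eq:count}
\lfloor Dw_kb^sp_{ki}\rfloor .
\end{equation}
Each $L_l$ preserves the type and changes the level by at most $B$. We form the following finite-dimensional \emph{cells}.
\begin{itemize}
\item For $s>B$, the \emph{tail cell} $[s]$ is spanned by all products of level $s$.
\item For $k\ge1$ and $-M\le s\le-1$, the \emph{branch cell} $[k,s]$ is spanned by the products of type $k$ and level $s$. The cell $[k,-M]$ also contains those of type $k$ and level below $-M$.
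\item The \emph{hub} is spanned by the remaining products.
\end{itemize}
We make one modification, which lets each branch leak into the hub. For every $k\ge1$, $s\le-1$ and $\phi\in\Phi$, choose $\lfloor Dw\eta_kb^s/|\Phi|\rfloor$ controller basis vectors $\xi$ of type $0$ and height $0$, using none twice. This is possible for small $\eta$ and large $D$. Each vector $\phi\otimes\xi$ lies in the hub. We add it to the cell $[k,\max(s,-M)]$ and replace the hub by the orthogonal complement, within the hub, of the moved vectors. By the choice of $x_0$ and $B$, the operators $L_l$ and $L_l^*$ connect a moved vector only to itself and to the hub.

Let $\Pi_y$ project onto the cell $y$. We identify a function $f$ on cells with the operator $\sum_yf(y)\Pi_y$, and define
\[
\E_yX=\frac{\Tr\Pi_yX\Pi_y}{\Tr\Pi_y},\qquad\E X=\sum_y(\E_yX)\Pi_y .
\]
The averaged generator is that of a Markov chain on the cells:
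\begin{equation}\label{eq:chain}
\E_y\cL(f)=\sum_zq(y,z)(f(z)-f(y)),\qquad q(y,z)=\sum_l\E_y(L_l^*\Pi_zL_l)\ge0 .
\end{equation}

Let $\chi$ equal $\theta^s$ on the tail cell $[s]$ and zero on all other cells. We identify $\mathfrak{K}$ with the space of $\nu$ oscillators by matching its basis, ordered by height, with the Fock basis, ordered by $N_c$. For large $h$ and $x$, there are $\asymp b^h$ basis vectors of height at most $h$ and $\asymp x^\nu$ Fock vectors with $N_c\le x$. Hence $1+N_c\asymp\theta^h$ at height $h$. Since $g_{ki}\ge0$ and $\nu\ge20$, Lemma \ref{lem:targets}(a) gives
\begin{equation}\label{eq:energy}
N_c\le C_D(1+\chi),\qquad\chi\le C_D\Lambda(1+N_c),
\end{equation}
where $C_D$ depends on the parameters.

\begin{lemma}\label{lem:lyap}
There are $w,\eta,M$, a number $A_0>0$ and real functions $f_1,\dots,f_K$ on cells, all independent of $D$, such that $f_k=A_0\chi$ on tail cells and the following holds. For all large $D$, all $k\ge1$, $L\in\cU_k$ and all cells $y$,
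\begin{equation}\label{eq:lyap}
\E_y\big(\cL(f_k)+W+\chi\big)\le c_k+\varepsilon,\qquad\E_y\Lambda^2\le C .
\end{equation}
\end{lemma}

\emph{Proof:}
Given $\eta$, choose $M$ with $\theta^{-M}\le\eta_1$. Fix $k$ and let $A=\eta/\eta_k$, so that $A\ge\eta^{-2}$ and $A\theta^{-M}\le\eta$. Let $f=f_k$ be zero on the hub and $A_0\theta^s$ on $[s]$, and put
\[
f([j,s])=\begin{cases}0,&j<k,\\A(\theta^s-1),&j=k,\\\eta A,&j>k.\end{cases}
\]
Let $F_j(s)$ be the value of $f$ on the cell to which type $j$ and level $s$ were assigned before the modification, and set
\[
\Delta_j(s)=\sum_u\mu_j^L(u)\big(F_j(s+u)-F_j(s)\big).
\]
Since $\Tr\sigma_j\Lambda^2<\infty$, dominated convergence allows us to drop the integer parts in the counts as $D\to\infty$. This is uniform in $L$, and uniform over the tail because (\ref{eq:count}) depends on $D$ and $s$ only through $Db^s$. In particular $\E_y\Lambda^2\le C$. Below, $C$ and $c$ do not depend on $\eta$, $M$ or $D$.

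\emph{Tail cells.} We have
\[
\E_{[s]}(\cL(f)+W)=\frac{\sum_{j\ge0}w_j(\Delta_j(s)+c_j)}{1+Kw}+o(1)\theta^s .
\]
Here $F_j(s+u)\le A_0\theta^{s+u}$ for $|u|\le B$, with equality at $u=0$. Thus $\Delta_0(s)\le-\gamma A_0\theta^s$ by Lemma \ref{lem:targets}(c), and $\Delta_j(s)\le CA_0\theta^s$ with $C$ independent of $w$ and $A_0$. Fix $w$ so that the weighted mean of the $\Delta_j(s)$ is at most $-\gamma A_0\theta^s/2$. Then fix $A_0$ with $\gamma A_0/2\ge2+\max_jc_j$. For large $D$, the left side of the first inequality in (\ref{eq:lyap}) is negative on the tail.

\emph{Branch cells.} Let $c_\Phi$ be the mean of $\langle\phi,W\phi\rangle$ over $\Phi$. For $s>-M$, the limit of $\E_{[j,s]}(\cL(f)+W)$ is
\begin{equation}\label{eq:branch}
\frac{\Delta_j(s)-\eta_j\tau_LF_j(s)+c_j+\eta_jc_\Phi}{1+\eta_j}.
\end{equation}
For the cell $[j,-M]$, the limit is a convex combination of (\ref{eq:branch}) over $s\le-M$. It therefore suffices to bound (\ref{eq:branch}) for all $s<0$.

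If $j<k$, the first two terms vanish and $c_j\le c_k$. If $j>k$, then $\Delta_j(s)\le0$ and $\eta_j\tau_LF_j(s)\ge\tau/\eta$, so (\ref{eq:branch}) is negative for small $\eta$. If $j=k$, then
\[
F_k(s)\ge A(\theta^s-1),\qquad F_k(s')\le A(\theta^{s'}-1)+\eta\quad(s'\le B).
\]
By Lemma \ref{lem:targets}(c), $\Delta_k(s)\le-\gamma A\theta^s+C\eta$. Also $-\eta_k\tau_LF_k(s)\le C\eta_kA=C\eta$. In all three cases, (\ref{eq:branch}) is at most $c_k+C\eta$.

\emph{The hub.} For small $\eta$ and large $D$, its dimension lies between $D/2$ and $CD$, and the hub averages of $L^\dag L$ and $W$ are at most $C$. It contains all products of type $k$ and level $0$. Lemma \ref{lem:targets}(c) implies $\sum_{u<0}\mu_k^L(u)\ge\gamma$, so the total rate from the hub into branch $k$ is at least $c$. On that branch $f\le-A(1-\theta^{-1})$. On every cell that the hub can reach in one jump, $f\le\eta A+A_0\theta^{2B}$. By (\ref{eq:chain}), the hub average of $\cL(f)+W$ is at most $-cA+C(1+\eta A)$, which is negative for small $\eta$.

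Choosing $\eta$ small enough for all $k$, and then $D$ large, proves (\ref{eq:lyap}).
\hfill$\Box$

\subsection{The Controller Hamiltonian}

From now on, constants may depend on all the data and parameters except $D$. Put $x_y=Db^s$ if $y=[s]$ and $x_y=D$ for the other cells, and let $x_{yz}=\max(x_y,x_z)$. The count (\ref{eq:count}) vanishes unless $p_{ki}\ge1/(Db^s)$. Hence, by Lemma \ref{lem:targets}(a), for large $D$,
\begin{equation}\label{eq:size}
\Tr\Pi_y\asymp x_y,\qquad\operatorname{ran}\Pi_y\subset\fH_{Cx_y^{1/20}}\otimes\mathfrak{K},\qquad|f_k(y)|\le Cx_y^{1/20}.
\end{equation}
Moreover, $\sum_yx_y^{-\beta}\le C_\beta D^{-\beta}$ for each $\beta>0$. The operators $L_l$ connect each cell to a bounded number of cells, all of comparable size.

Let $\mathcal{X}_{yz}$ be the linear span of the blocks $\Pi_yX\Pi_z$, where $X$ is a plant operator or $X=\cL(\Pi_{y'})$ for some cell $y'$ and $L\in\cU$. By (\ref{eq:size}), blocks of the first kind span at most $Cx_{yz}^{1/10}$ dimensions. Those of the second kind vanish for all but boundedly many $y'$ and are quadratic in the coefficients of $L$. Thus $\dim\mathcal{X}_{yz}\le Cx_{yz}^{1/10}$.

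Suppose $H_3$ commutes with every $\Pi_y$. By a \emph{weak solution} we mean a family $\rho_t\ge0$ with $\Tr\rho_t\le1$ such that
\begin{equation}\label{eq:weak}
\Tr\rho_TX=\Tr\rho_0X+\int_0^T\Tr\rho_t\big(\ii[H_3,X]+\cG_t(X)\big)dt
\end{equation}
for every $X$ supported on finitely many cells.

\begin{lemma}\label{lem:avg}
For all large $D$ there is a self-adjoint $H_3$, commuting with every $\Pi_y$, with the following property. Let $Z(t)$ be a bounded measurable operator function whose blocks $\Pi_yZ(t)\Pi_z$ lie in $\mathcal{X}_{yz}$ and have norm at most $C_0x_{yz}^{1/10}$. Then, for every $L\in\cU$, $H\in\mathcal{W}$ and weak solution,
\begin{equation}\label{eq:avg}
\Big|\int_0^T\Tr\rho_t\big(Z(t)-\E Z(t)\big)dt\Big|\le CC_0D^{-1/12}(T+1).
\end{equation}
\end{lemma}

\emph{Proof:}
Let $\mathcal{X}^0_{yz}$ be the traceless part of $\mathcal{X}_{yz}$, and choose an Auerbach basis of it for the operator norm. Thus the basis elements have norm one, and the coefficients of any operator are bounded by its norm.

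Choose independent Haar distributed orthonormal bases of the cells, and list all their vectors as $\psi_1,\psi_2,\dots$. Fix cells $y,z$, an Auerbach element $X$, and vectors $\psi_\alpha$ in $y$ and $\psi_\beta$ in $z$. Write $x=x_{yz}$. If $\alpha=\beta$, then $\langle\psi_\alpha,X\psi_\alpha\rangle$ is a $2$-Lipschitz function of a uniform unit vector and has mean zero. If $\alpha\ne\beta$, condition on the vector whose cell has the smaller size, or on either one in case of equality. The other vector is then uniform on a sphere of dimension at least $cx$, and the matrix element is a $1$-Lipschitz function of it with mean zero. In both cases, L\'evy's concentration inequality \cite{Led} bounds the probability of a modulus above $t$ by $Ce^{-cxt^2}$.

Take $t=x^{-1/3}$. There are at most $Cx^3$ matrix elements for each pair of cells, and
\[
\sum_{y,z}x_{yz}^3e^{-cx_{yz}^{1/3}}\le C\Big(\sum_yx_y^{-1}\Big)^2\le CD^{-2}.
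\]
So, for large $D$, we can fix bases in which all these matrix elements satisfy
\begin{equation}\label{eq:flat}
|\langle\psi_\alpha,X\psi_\beta\rangle|\le x_{yz}^{-1/3}.
\end{equation}
Define
\begin{equation}
H_3=2\pi\sum_\alpha2^\alpha|\psi_\alpha\rangle\langle\psi_\alpha|,\qquad U(t)=e^{-\ii H_3t}.
\end{equation}

Let $v$ be a measurable scalar function with $|v|\le1$, and let $X$ be an Auerbach element. The $(\alpha,\beta)$ entry of $\int_0^1v(u)U(u)^*XU(u)\,du$ is
\[
\langle\psi_\alpha,X\psi_\beta\rangle\int_0^1v(u)e^{2\pi\ii(2^\alpha-2^\beta)u}du .
\]
The integers $2^\alpha-2^\beta$ with $\alpha\ne\beta$ are distinct. By Bessel's inequality and (\ref{eq:flat}), the off-diagonal part has Hilbert--Schmidt norm at most $x^{-1/3}$. The diagonal part has operator norm at most $x^{-1/3}$. Expanding in the Auerbach basis, we conclude that
\begin{equation}\label{eq:bessel}
\Big\|\int_0^1U(u)^*V(u)U(u)\,du\Big\|\le Cx^{1/10-1/3}
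\end{equation}
for every measurable $V$ with values in the unit ball of $\mathcal{X}^0_{yz}$. No smoothness of $V$ has been used.

For such a function $V$ on $[0,\infty)$, we use a corrector as in the perturbed test function method \cite{Kus}:
\[
Y(t)=\int_0^1(1-u)U(u)^*V(t+u)U(u)\,du,\qquad\bar V(t)=\int_0^1U(u)^*V(t+u)U(u)\,du .
\]
Differentiating $U(t)^*Y(t)U(t)=\int_t^{t+1}(1+t-u)U(u)^*V(u)U(u)\,du$ gives
\[
\dot Y+\ii[H_3,Y]=\bar V-V
\]
almost everywhere. Both $Y$ and $\bar V$ obey the bound (\ref{eq:bessel}). By (\ref{eq:W}) and (\ref{eq:size}), $\|\cG_t(Y)\|\le Cx^{1/20}\|Y\|$. Since $Y$ stays in a finite-dimensional space, (\ref{eq:weak}) and the product rule yield
\[
\Big|\int_0^T\Tr\rho_tV\,dt\Big|=\Big|\int_0^T\Tr\rho_t\big(\bar V+\cG_t(Y)\big)dt-\big[\Tr\rho_tY(t)\big]_0^T\Big|\le Cx^{3/20-1/3}(T+1).
\]
The $(y,z)$ block of $Z-\E Z$ lies in $\mathcal{X}^0_{yz}$ and has norm at most $2C_0x^{1/10}$. It therefore contributes at most $CC_0x_{yz}^{-1/12}(T+1)$ to (\ref{eq:avg}). Because $Z$ is bounded, we may sum over increasing finite sets of cells and pass to the limit. Finally, $\sum_{y,z}x_{yz}^{-1/12}\le(\sum_yx_y^{-1/24})^2\le CD^{-1/12}$.
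\hfill$\Box$

\emph{Proof of Theorem \ref{th:main}:}
Take $H_3$ from Lemma \ref{lem:avg}. We first show that a weak solution exists. Let $P$ be a finite sum of cell projections. The finite-dimensional master equation with Hamiltonian $P(H(t)+H_3)P$, couplings $PL_lP$ and initial value $P\rho_0P$ has a non-negative solution of trace at most one. For $X$ as in (\ref{eq:weak}) and large $P$, its generator maps $X$ to $\ii[H_3,X]+P\cG_t(X)P$. The operator $\cG_t(X)$ has finite rank and its norm is bounded in $t$. By the Arzel\`a--Ascoli theorem, along some sequence $P\uparrow I$ the solutions converge against all compact operators, for every $t$. Dominated convergence gives (\ref{eq:weak}) for the limit.

Now let $\rho_t$ be any weak solution starting from an allowed state $\rho_0$. Choose $k\ge1$ with $L\in\cU_k$, and put $f=f_k$ and $f^\ell=\min(f,\ell)$ for $\ell>0$. The operator $f^\ell-\ell$ is supported on finitely many cells and commutes with $H_3$. We apply Lemma \ref{lem:avg} to the three bounded functions
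\[
Z_1(t)=\cG_t(f^\ell-\ell),\qquad Z_2=\min(W,\ell),\qquad Z_3=\min(\Lambda^2,\ell).
\]
Since the generator annihilates constants,
\[
\Pi_yZ_1(t)\Pi_z=\ii\big(f^\ell(z)-f^\ell(y)\big)\Pi_yH(t)\Pi_z+\sum_{y'}f^\ell(y')\Pi_y\cL(\Pi_{y'})\Pi_z .
\]
By (\ref{eq:size}), all three functions satisfy the hypothesis of the lemma with $C_0$ independent of $\ell$, $D$, $L$ and $H$. We can thus fix $D$ once and for all so that the right side of (\ref{eq:avg}) is at most $\varepsilon(T+1)$.

The Hamiltonian does not contribute to $\E_yZ_1$. By (\ref{eq:chain}), $\E_yZ_1\le0$ if $f(y)\ge\ell$, and $\E_yZ_1\le\E_y\cL(f)$ otherwise. Combining (\ref{eq:lyap}), (\ref{eq:weak}) and (\ref{eq:avg}), we obtain
\[
\Tr\rho_Tf^\ell+\ell(1-\Tr\rho_T)+\int_0^T\sum_{f(y)<\ell}\Tr(\rho_t\Pi_y)\,\E_y(W+\chi)\,dt\le\Tr\rho_0f+(c_k+2\varepsilon)T+\varepsilon .
\]
The function $f$ is bounded below, and $\Tr\rho_0f<\infty$ by (\ref{eq:energy}). Letting $\ell\to\infty$ shows that $\Tr\rho_T=1$ and
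\begin{equation}\label{eq:final}
\limsup_{T\to\infty}\frac1T\int_0^T\Tr\rho_t(\E W+\chi)\,dt\le c_k+2\varepsilon .
\end{equation}
The estimate for $Z_2$, monotone convergence and Lemma \ref{lem:targets}(b) now give $\cJ\le c_k+3\varepsilon\le\bar\cJ(L)$. Likewise, the estimate for $Z_3$ and (\ref{eq:lyap}) give $\int_0^T\Tr\rho_t\Lambda^2dt\le C(T+1)$. Together with (\ref{eq:energy}) and (\ref{eq:final}), this proves stability.

It also shows that the integral in (\ref{eq:master}) converges. Equation (\ref{eq:master}) is then equivalent to (\ref{eq:weak}), as one sees by taking matrix elements in the basis $\{\psi_\alpha\}$. Hence the weak solutions starting from $\rho_0$ are exactly the trajectories.
\hfill$\Box$

\begin{remark}
For a finite-level plant ($n=0$), the controller can be finite-dimensional, and Assumption \ref{as} can be replaced by the condition $C_L:=\sum_l[L_l,L_l^*]\ne0$ for each $L\in\cU$. Indeed, $\Sigma_L(I+tC_L)=-t\Tr C_L^2+O(t^2)$, so each $L$ has its own state of negative entropy rate. This suffices for Theorem \ref{th:lower} and for the choice of $\sigma_1,\dots,\sigma_K$ and $\Phi$. Take $\sigma_0=I/d_0$ with $g_{0i}=0$, and keep only the controller vectors of height $h\le0$. The counts (\ref{eq:count}) for $s\le0$ are unchanged, so the branch and hub estimates still hold. There are no tail cells, and these were the only place where Lemma \ref{lem:targets}(c) was used with $k=0$.
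\end{remark}

\begin{remark}
The cost in \cite{XPD} includes a non-negative penalty on the controller. Theorem \ref{th:lower} remains a lower bound for such a cost, but Theorem \ref{th:main} does not address it. The Hamiltonian constructed here is unbounded and highly nonlinear, and we give no useful estimate of the transient. As in \cite{XPD}, the model assumes that adding $H_3$ leaves $L$ unchanged.
\end{remark}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}

Consider two cavities coupled to thermal fields of the same occupation $\bar n>0$. The components of $L$ are $\sqrt{\kappa_j(\bar n+1)}\,a_j$ and $\sqrt{\kappa_j\bar n}\,a_j^*$ for $j=1,2$. The parameters $(\kappa_1,\kappa_2,\bar n)$ lie in a compact subset of $(0,\infty)^3$, and $W=a_1^*a_1$. By convexity and invariance under phase rotations of each mode, we may take $Q$ diagonal in (\ref{eq:prog}). By (\ref{eq:thermal}), the constraint becomes
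\[
\sum_{j=1}^2\kappa_j(\bar n-n_j)\log(1+1/n_j)\le0 .
\]
The supremum of $(n_2-\bar n)\log(1+1/n_2)$ is one. Hence $\cJ_*$ is the unique solution in $(0,\bar n)$ of
\begin{equation}
(\bar n-\cJ_*)\log(1+1/\cJ_*)=\kappa_2/\kappa_1 .
\end{equation}
For $\bar n=1$, it is about $6.6\times10^{-3}$ when $\kappa_2/\kappa_1=5$ and about $4.5\times10^{-5}$ when $\kappa_2/\kappa_1=10$. One controller attains these values to any prescribed accuracy over the whole parameter set, for all $H\in\mathcal{W}$.

For comparison, let $H+H_3$ be constant and quadratic, with any number of controller modes, and let the closed loop drift matrix $F$ be Hurwitz. Put $G=\diag(\kappa_1,\kappa_2,0,\dots,0)$. The stationary second moments of the closed loop satisfy
\[
FQ+QF^\dag+\diag((\bar n+1)G,\bar nG)=0,\qquad FJ+JF^\dag+\diag(G,-G)=0 .
\]
Thus $Q+\bar nJ$ solves a Lyapunov equation with the non-negative source $\diag((2\bar n+1)G,0)$. It is therefore non-negative, which gives $\cJ\ge\bar n$. This agrees with the known impossibility of linear absorption refrigerators \cite{MP}. The ratio $\bar n/\cJ_*$ grows exponentially with $\kappa_2/\kappa_1$.

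As a nonlinear example, take one cavity with $L=[\sqrt{\kappa_1}\,a\ \ \sqrt{\kappa_2}\,a^2]^T$, where $(\kappa_1,\kappa_2)$ lies in a compact subset of $[0,\infty)\times(0,\infty)$. A thermal state of occupation $x$ has entropy rate $-(\kappa_1x+4\kappa_2x^2)\log(1+1/x)$, which tends to $-\infty$ as $x\to\infty$. Any regular state becomes feasible after mixing with an arbitrarily small weight of a sufficiently hot thermal state. Hence $\cJ_*=0$ for $W=I-|\psi\rangle\langle\psi|$ and every unit vector $\psi$. So, with any positive two-photon loss, every pure state can be held with time-averaged fidelity arbitrarily close to one, for all $H\in\mathcal{W}$.

\section{CONCLUSION}\label{sec:conc}

We have found the optimal guaranteed cost of unrestricted, unpenalized Hamiltonian control for compact families of polynomial couplings that satisfy Assumption \ref{as}. It is determined by one convex entropy constraint on the plant state. Time-independent controllers approach it without knowledge of the actual coupling or Hamiltonian. The corresponding problem with a penalty on control effort remains open here.

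\end{document}
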